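# Spectral Descent Trains Deep Linear Networks of Minimal Width in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent needs exponential time to train a narrow deep linear network from a standard Gaussian initialization. The known polynomial-time guarantees require either a width that grows with the depth or a special initialization. We show that changing the optimizer removes both requirements. We study spectral descent, the momentum-free form of Muon, with weight decay and a slowly increasing, slightly randomized learning rate. Each layer is updated as the backward pass reaches it. When the label–input correlation matrix has full row rank, this method reaches a nearly optimal loss in polynomially many small steps. The result holds for any number of outputs, for every width that can represent the solution, and from almost every initialization. We also show that entrywise sign descent, run in the same way, can need exponential time with only two outputs.

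## 1 Introduction

Deep linear networks are the simplest model in which depth makes optimization hard. Shamir (2019) proved that gradient descent (GD) from a standard random initialization takes time exponential in the depth $L$ on networks of width one. He concluded that a polynomial guarantee must use wider layers or a different training procedure. Du and Hu (2019) obtained such a guarantee for widths at least linear in $L$. Hu, Xiao and Pennington (2020) showed that this is nearly necessary: at width $L^{1-c}$, GD from a Gaussian initialization needs $\exp(\Omega(L^c))$ iterations.

There are two obstacles at small width. First, the product of the layers is exponentially small, and so is the gradient. Normalizing the update can compensate for this. Second, the product is exponentially close to rank one relative to its norm (Newman, 1986). With several outputs, the signal for the second direction is therefore exponentially weaker than that for the first, and rescaling does not change their ratio. This leads to the following question.

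> *Can a local gradient-based optimizer train a deep linear network with several outputs in polynomial time, without extra width and without a special initialization?*

We give a positive answer using spectral descent, which replaces each nonzero singular value of a layer's gradient by one. Our contributions are as follows.

- We prove that spectral descent with weight decay reaches a nearly optimal loss in polynomially many iterations. The hidden widths need only be as large as the number of outputs. The bound is uniform over almost all bounded initializations, however close they are to a rank-deficient saddle point.
- We identify the mechanism. Near a stationary point, the network splits into learned and unlearned directions. The matrix sign respects this splitting up to a small error *relative to the unlearned part*, even when that part is exponentially small.
- We give a width-two instance on which entrywise sign descent needs exponential time. It uses the same update order and randomization, and the lower bound covers a wide range of schedules.

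**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\sigma_k(\cdot)$ for the $k$-th largest singular value. We set $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $|A|=(A^\top A)^{1/2}$. If $A=F\Lambda V^\top$ is a compact singular value decomposition (SVD), its matrix sign is $\operatorname{msign}(A)=FV^\top$. Empty products are identity matrices.

## 2 Related Work

**Convergence for deep linear networks.** These networks have no spurious local minima (Kawaguchi, 2016), but they have degenerate saddle points. Polynomial-time results that avoid large width use structured starting points. Bartlett, Helmbold and Long (2018) start at the identity and restrict the target. Arora et al. (2019) require approximately balanced layers and an initial loss below that of every rank-deficient map. Wu, Wang and Ma (2019) use a zero-asymmetric initialization, and Hu, Xiao and Pennington (2020) use an orthogonal one. Our second stage uses the deficiency margin idea of Arora et al. Here the margin is produced by the algorithm and is not assumed.

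**Spectral descent and Muon.** Spectral descent is due to Carlson, Cevher and Carin (2015) and underlies Muon (Jordan et al., 2024). Vasudeva et al. (2025) show that it learns principal components at equal rates in jointly diagonalizable models. Ma et al. (2026) obtain rates independent of the condition number for shallow matrix factorization. We know of no earlier polynomial global guarantee for it at arbitrary depth from an unaligned initialization.

**Related techniques.** Normalized steepest descent with weight decay is a Frank–Wolfe method (Xie and Li, 2024), and our descent lemma is the usual one for such methods. Sweeps that replace each factor entirely by a polar factor are used for tensor networks (Evenbly and Vidal, 2009). Zou et al. (2021) use the fact that the entrywise sign acts separately on gradient components with disjoint supports. Lemma 5.4 is a matrix counterpart for nearly orthogonal components. It is close in spirit to the relative perturbation bounds of Li (1997), and we prove it directly.

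## 3 Problem Setup and Preliminaries

**Data.** The inputs and labels are the columns of matrices $X$ and $Y$, which have $d$ and $r$ rows respectively. We scale them so that $\|X\|,\|Y\|\le 1$, and assume
$$\sigma:=\sigma_r(YX^\top)>0 .$$
The matrix $XX^\top$ may be singular, and the labels need not be linear in the inputs.

**Network and training objective.** The network has $L\ge2$ layers $W_j\in\mathbb R^{d_j\times d_{j-1}}$, with $d_0=d$, $d_L=r$ and all $d_j\ge r$. Every least-squares solution has rank $r$, so no smaller width can represent one. For $P=W_L\cdots W_1$, the loss and its negative gradient are
$$\ell(P)=\tfrac12\|PX-Y\|_F^2,\qquad R(P)=(Y-PX)X^\top .$$
We write $\ell^*(\tau)=\min_{\|P\|\le\tau}\ell(P)$.

**Training algorithms.** Iteration $t$ computes $R_t=R(P_t)$ in a forward pass. Then, for $j=L,\dots,1$ in this order, *spectral descent* performs
$$H_j=(W_L\cdots W_{j+1})^\top R_t\,(W_{j-1}\cdots W_1)^\top,\qquad W_j\leftarrow(1-\gamma)W_j+\gamma\rho_t\,\xi_{t,j}\operatorname{msign}(H_j).\tag{3.1}$$
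Here $\gamma$ is the weight decay per step and $\gamma\rho_t$ is the learning rate. The factors $\xi_{t,j}$ are independent and uniform on $[1-\gamma,1]$, and serve to prevent near-exact cancellations.

The backward pass is *in place*: the error is propagated through layers that have already been updated. An iteration still consists of one forward and one backward pass. *Sign descent* is the same algorithm with $\operatorname{msign}$ replaced by the entrywise sign.

**Schedule.** For an integer $n$ that bounds the problem parameters, we take
$$\gamma=n^{-64},\qquad T_1=n^{58}/\gamma,\qquad \rho_t^L=\min\big\{n,\;n^{-5}(1+\gamma^2)^{\max\{t-T_1,0\}}\big\}.\tag{3.2}$$
The learning rate is thus constant at first and then rises by a total factor of $n^{6/L}$. The exponents are large, and we have not optimized them.

**Definition 3.1.** Weights with product $P$ are *nondegenerate* if $\det(P\,R(cP)^\top)\ne0$ for every $c\in\{(1-\gamma)^k:k=0,1,\dots\}$.

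Each of these determinants is a polynomial in the weights. It is nonzero when $P$ is a small positive multiple of $YX^\top$. Hence Lebesgue-almost every initialization is nondegenerate.

## 4 Main Results

**Theorem 4.1 (Spectral descent).** There is an absolute constant $n_0$ such that the following holds for every integer $n\ge\max\{n_0,L,r,1/\sigma\}$. Run spectral descent with schedule (3.2) from any nondegenerate initialization with $\max_j\|W_j\|\le e^n$. Then, with probability at least $1-n^{-1}$,
$$\ell(P_t)\le \ell^*(n)+n^{-1}\qquad\text{for all }t\ge T:=n^{129}.$$

If $n$ also exceeds $1/\epsilon$ and the norm of a least-squares solution, the loss is within $\epsilon$ of its global minimum. A Xavier initialization is almost surely nondegenerate, and its layer norms are polynomially bounded with high probability. The theorem therefore applies in the narrow Gaussian setting where GD needs exponential time. Taking $n$ larger makes the steps arbitrarily small, so the result does not rely on a large step that overwrites the initialization.

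The next theorem shows that normalization, the update order and the schedule do not suffice by themselves.

**Theorem 4.2 (Sign descent).** Let all widths be $2$, let $X=Y=I_2$, and initialize every layer at $\frac18\begin{pmatrix}3&1\\1&3\end{pmatrix}$. Run sign descent with any $0<\gamma\le1/40$ and any deterministic sequence $\rho_t\in[\gamma,1/(40\gamma)]$. For every $T$, with probability at least $1-5T2^{-L}\gamma^{-3}$,
$$\ell(P_t)\ge0.4\qquad\text{for all }t\le T.$$

This instance has $\sigma=1$, minimum loss $0$ and a nondegenerate initialization. Spectral descent solves it in $\operatorname{poly}(L)$ iterations. For $\gamma\ge1/\operatorname{poly}(L)$, sign descent fails for $2^{L/2}$ iterations with high probability.

## 5 Proof Outline of the Main Results

### 5.1 Proof sketch for spectral descent

Weight decay ensures that $\|W_j\|\le(1+\gamma)\rho_t$ for all $t\ge T_0:=2n/\gamma$. From then on we use the normalized quantities
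$$U_j=\frac{W_j}{(1+\gamma)\rho_t},\qquad Q=U_L\cdots U_1,\qquad \tau_t=((1+\gamma)\rho_t)^L .$$
Thus $\|U_j\|\le1$ and $P_t=\tau_tQ_t$. With $R=R_t$, define
$$A_j=U_L\cdots U_{j+1},\qquad B_j=U_j\cdots U_1,\qquad N_j=B_{j-1}R^\top A_j,\qquad C_j=B_jR^\top A_j .$$
Then $C_j=U_jN_j$ and $C_{j-1}=N_jU_j$. In particular, the matrices $C_0=R^\top Q,\dots,C_L=QR^\top$ have the same nonzero eigenvalues. We measure stationarity and suboptimality at the start of iteration $t$ by
$$\mathcal G_t=\max_j\|N_j\|_*-\langle R,Q\rangle\ge0,\qquad \Delta_t=\frac{\ell(P_t)-\ell^*(\tau_t)}{\tau_t}\ge0 .$$

**Lemma 5.1 (Descent).** For $t\ge T_0$, we have $\ell(P_{t+1})\le\ell(P_t)-\gamma\tau_t(\mathcal G_t-n^5\gamma)$.

This gives approximate stationarity, which rank-deficient saddle points also satisfy. The rest of the proof has two stages. The first shows that the product reaches full rank, and the second shows that it keeps full rank while the loss is minimized.

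**Stage I: Reaching full rank.** This stage consists of the iterations $T_0\le t<T_1$. We call such an iteration *quiet* if $\mathcal G_t\le n^{-24}$.

**Lemma 5.2 (A long quiet period).** Stage I contains $n^4/\gamma$ consecutive quiet iterations.

We view each iteration as a continuous path. The layers $U_L,\dots,U_1$ move one after another along line segments to their new values, and then $R$ moves along a segment from $R_t$ to $R_{t+1}$. For a square matrix $C$ with no eigenvalue of modulus $\sigma/4$, let
$$\Pi(C)=\frac1{2\pi i}\oint_{|z|=\sigma/4}(zI-C)^{-1}dz,\qquad \phi(C)=\operatorname{tr}(C\,\Pi(C)).$$
So $\Pi(C)$ is the spectral projector for the eigenvalues inside the circle, and $\phi(C)$ is their sum. We call this part of $C$ its *tail*. It describes the unlearned directions. Set $\alpha=n^{-10}$ and $\beta=n^{-8}$.

**Lemma 5.3 (Splitting).** For each quiet iteration there are symmetric matrices $S_0,\dots,S_L$, with spectra in $\{0\}\cup[\sigma/2,\infty)$, such that along the whole path of that iteration $\Pi(C_j)$ is defined and
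$$\|C_j-S_j\|\le\alpha,\qquad\|\Pi(C_j)-\Pi(S_j)\|\le\beta/2,\qquad\|C_j\Pi(C_j)\|\le2\alpha .$$

The tail can be exponentially smaller than $\alpha$, so additive error bounds cannot track it. The next lemma gives a relative bound.

**Lemma 5.4 (The matrix sign respects a splitting).** Let $N$ have rank at most $r$. Let $\Pi,\Pi'$ be idempotent matrices with $\|\Pi-\Pi^\top\|\le\beta$, $\|\Pi'-\Pi'^\top\|\le\beta$ and $M:=N\Pi=\Pi'N$. Then
$$\operatorname{tr}\big(\operatorname{msign}(N^\top)M\big)\ge(1-4\sqrt r\beta)\|M\|_* .$$

The update computed from the whole gradient is therefore almost a steepest direction for the tail alone. Randomization gives a lower bound on the size of the tail, and the tail then makes geometric progress.

**Lemma 5.5 (No near-exact cancellation).** Let $\nu_0=\gamma^{5rL}$. With probability at least $1-n^{-1}$, we have $|\det(Q_{t+1}R_t^\top)|\ge2^r\nu_0$ throughout Stage I.

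We work on this event from now on, and write $\phi_t=\phi(Q_tR_t^\top)$.

**Lemma 5.6 (Growth of the tail).** If iteration $t$ is quiet and $\Pi(Q_tR_t^\top)\neq0$, then
$$\phi_{t+1}\ge\phi_t+\frac{\gamma}{64L}\max\{|\phi_t|,\nu_0\}.$$

Since $\phi_t$ is bounded, this growth cannot last through the period of Lemma 5.2. The tail must therefore be empty during that period.

**Lemma 5.7 (Full rank).** Some quiet iteration $t_1$ satisfies $\sigma_r(Q_{t_1})\ge\sigma/8$.

**Stage II: Following the constrained optimum.** At full rank, approximate stationarity implies approximate optimality. Conversely, approximate optimality forces full rank.

**Lemma 5.8 (Rank and suboptimality).** Let $t\ge T_0$.

1. If $\sigma_r(Q_t)\ge s>0$, then $\Delta_t\le n^3\sqrt{\mathcal G_t}/s$.
2. If $\Delta_t<n^{-6}$, then $\sigma_r(Q_t)>n^{-8}$.

Together with Lemma 5.1, these facts keep the iterates nearly optimal as $\tau_t$ slowly grows.

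**Lemma 5.9 (Tracking).** We have $\Delta_t\le2n^{-7}$ for all $t\ge t_1$.

Theorem 4.1 follows once $\tau_t\ge n$.

### 5.2 Proof sketch for sign descent

The layers in Theorem 4.2 share the eigenvectors $(1,1)$ and $(1,-1)$. The first direction determines the sign of every gradient entry unless its residual is at most $2^{1-L}$, which is exponentially unlikely. The second direction then receives no update and only decays.

## 6 Conclusion and Future Work

Spectral descent trains deep linear networks of minimal width in polynomial time from almost every initialization. Its updates make progress on unlearned directions regardless of how weak their gradients are. Entrywise sign descent lacks this property.

Our analysis uses an exact matrix sign, no momentum and an in-place backward pass, so it does not cover Muon as usually implemented. With simultaneous layer updates, cross terms between layers can exceed the tail, and we do not know whether Theorem 4.1 still holds. Other open directions are to lower the exponents and to allow $YX^\top$ to be rank deficient.

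## A Proof of Theorem 4.1: Spectral Descent

### A.1 Preliminaries

Throughout, $L,r,1/\sigma\le n$, and numerical inequalities in $n$ hold for $n\ge n_0$.

By induction, $\|W_j\|\le\rho_t+e^n(1-\gamma)^t$ at the start of iteration $t$. For $t\ge T_0$ the last term is at most $e^{-n}\le\gamma\rho_t$, so $\|U_j\|\le1$. Also $\rho_t^L\le\tau_t\le2\rho_t^L\le2n$.

A superscript $+$ denotes a value after the update, in the normalization of the current iteration. Then (3.1) reads
$$U_j^+=U_j+\gamma(\theta_jO_j-U_j),\qquad O_j=\operatorname{msign}(\widetilde N_j^\top),\qquad\widetilde N_j=B_{j-1}R^\top A_j^+ .$$
Here $\theta_j=\xi_{t,j}/(1+\gamma)$ is uniform on a subinterval of $[1-2\gamma,1]$ of length at least $\gamma/2$. Each layer stays in the unit ball and moves by at most $2\gamma$. Hence each partial product moves by at most $2L\gamma$.

Since $\|X\|,\|Y\|\le1$, we have $\|R(P)-R(P')\|\le\|P-P'\|$ and
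$$\ell(P')\le\ell(P)-\langle R(P),P'-P\rangle+\tfrac12\|P'-P\|_F^2.\tag{A.1}$$
For $\|P\|\le2n$ we have $\|R(P)\|_*\le r(1+2n)\le3n^2$. In Stage I, $\tau_t$ equals a constant $\tau\le2n^{-5}$, so
$$\|R\|\le2,\qquad\sigma_r(R)\ge3\sigma/4.\tag{A.2}$$

**Lemma A.1.** Let $\|U\|\le1$, $g=\|N\|_*-\operatorname{tr}(UN)$ and $\varepsilon=\sqrt{2g\|N\|_*}$. Then
$$\big\|UN-|N|\big\|_*\le\varepsilon,\qquad\big\|NU-|N^\top|\big\|_*\le\varepsilon,\qquad\|(I-U^\top U)N\|_*\le2\varepsilon .$$

*Proof.* Take an SVD $N=\sum_is_ix_iy_i^\top$ and put $c_i=1-y_i^\top Ux_i\ge0$, so that $\sum_is_ic_i=g$. Both $\|Ux_i-y_i\|$ and $\|U^\top y_i-x_i\|$ are at most $\sqrt{2c_i}$. By Cauchy–Schwarz, $\sum_is_i\sqrt{2c_i}\le\varepsilon$, which gives the first two bounds. The third follows from $(I-U^\top U)x_i=(x_i-U^\top y_i)+U^\top(y_i-Ux_i)$. ∎

**Lemma A.2.** At the start of iteration $t\ge T_0$, let $\varepsilon=\sqrt{2\mathcal G_t\|R\|_*}$ and $S=|N_1^\top|$. Then, in nuclear norm, $C_j$ is within $\varepsilon$ of $|N_j|$ and $C_{j-1}$ is within $\varepsilon$ of $|N_j^\top|$. Moreover,
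$$\|(I-Q^\top Q)S\|_*\le(2L+1)\varepsilon .$$

*Proof.* The first claims follow from Lemma A.1, since $\operatorname{tr}(U_jN_j)=\langle R,Q\rangle$ and $\|N_j\|_*\le\|R\|_*$. Telescoping, and using $B_{j-1}C_0=N_jB_j$, gives
$$(I-Q^\top Q)C_0=\sum_{j=1}^LB_{j-1}^\top(I-U_j^\top U_j)N_jB_j .$$
By Lemma A.1 this has nuclear norm at most $2L\varepsilon$. Replacing $C_0$ by $S$ adds at most $\varepsilon$. ∎

*Proof of Lemma 5.1.* The identity $Q^+-Q=\sum_jA_j^+(U_j^+-U_j)B_{j-1}$ gives
$$\langle R,Q^+-Q\rangle=\gamma\sum_j\big(\theta_j\|\widetilde N_j\|_*-\operatorname{tr}(U_j\widetilde N_j)\big).$$
Every summand is at least $-2\gamma\|R\|_*$. Since $\|\widetilde N_j-N_j\|_*\le2L\gamma\|R\|_*$, the summand whose index attains $\mathcal G_t$ is at least $\mathcal G_t-(4L+2)\gamma\|R\|_*$. The sum is therefore at least $\mathcal G_t-18n^3\gamma$. Now apply (A.1), with $\|Q^+-Q\|_F^2\le4rL^2\gamma^2$ and $18n^3+4n^4\le n^5$. ∎

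### A.2 Proof for Stage I

*Proof of Lemma 5.2.* During one iteration, both $\|N_j\|_*$ and $\langle R,Q\rangle$ change by at most $4rL\gamma+2rL\gamma\tau\le6rL\gamma$. Hence $|\mathcal G_{t+1}-\mathcal G_t|\le n^3\gamma$. If iteration $t$ is not quiet, then $\mathcal G_{t+i}\ge n^{-24}/2$ for $0\le i\le n^{-27}/(2\gamma)$, as long as these iterations lie in Stage I. They contribute at least $n^{-51}/4$ to $\gamma\sum\mathcal G_t$.

Starting at $T_0$, take $n^{53}$ consecutive blocks of length $2n^4/\gamma$. All of them lie in Stage I. If the first half of every block contained an iteration that is not quiet, the total over all blocks would satisfy $\gamma\sum\mathcal G_t\ge n^2/4$.

By (A.2), however, $\ell$ varies by at most $4r\tau$ on the ball of radius $\tau$. Lemma 5.1 then gives $\gamma\sum\mathcal G_t\le4r+2n^{62}\gamma\le4n+1$, a contradiction. ∎

*Proof of Lemma 5.3.* Apply Lemma A.2, where now $\varepsilon\le2n^{-11.5}$. Suppose $Sx=zx$ with $\|x\|=1$ and $z>12L\varepsilon$. Then $z(1-\|Qx\|^2)\le3L\varepsilon$, so $\|Qx\|^2\ge3/4$. By (A.2),
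$$z\ge\|R^\top Qx\|-\varepsilon\ge0.64\sigma-\varepsilon .$$
Thus each singular value of $N_1$ is at most $12L\varepsilon$ or at least $0.64\sigma-\varepsilon$.

The matrices $|N_j|$ and $|N_{j+1}^\top|$ are both within $\varepsilon$ of $C_j$. By Weyl's inequality, corresponding singular values of $N_j$ and $N_{j+1}$ differ by at most $2\varepsilon$. So each singular value of each $N_j$ is at most $14L\varepsilon$ or at least $\sigma/2$.

Obtain $S_0$ from $|N_1^\top|$, and $S_j$ from $|N_j|$ for $j\ge1$, by setting the small eigenvalues to zero. At the start of the iteration, $\|C_j-S_j\|\le15L\varepsilon$. Along the path, $C_j$ moves by at most $4L\gamma+2L\gamma\tau\le5L\gamma$. Since $15L\varepsilon+5L\gamma\le\alpha$, the first bound holds.

On the circle $|z|=\sigma/4$, the resolvent of $S_j$ has norm at most $4/\sigma$. As $\alpha\le\sigma/8$, the resolvent of $C_j$ exists there and has norm at most $8/\sigma$. The two resolvents differ by at most $32\alpha/\sigma^2$. Integrating gives $\|\Pi(C_j)-\Pi(S_j)\|\le8\alpha/\sigma\le\beta/2$. Integrating against $z$, and using $S_j\Pi(S_j)=0$, gives $\|C_j\Pi(C_j)\|\le2\alpha$. ∎

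*Proof of Lemma 5.4.* Let $N=F\Lambda V^\top$ be a compact SVD, with singular values $s_i>0$. Put $p=V^\top\Pi V$ and $p'=F^\top\Pi'F$. The columns of $M$ lie in the range of $F$, and its rows lie in the range of $V$. Hence $M=FZV^\top$, where
$$Z=\Lambda p=p'\Lambda,\qquad\|Z\|_*=\|M\|_*,\qquad\operatorname{tr}Z=\operatorname{tr}(\operatorname{msign}(N^\top)M).$$
Set $D=p'-p^\top$. From $\Pi'M=M$ we get $p'Z=Z$, and therefore
$$Z=p^\top\Lambda p+DZ .$$
The first term is positive semidefinite, so its trace equals its nuclear norm. It follows that $\operatorname{tr}Z\ge(1-2\|D\|)\|Z\|_*$.

It remains to bound $D$. Its entries satisfy
$$D_{ik}=\frac{Z_{ik}-Z_{ki}}{s_k},\qquad(D-D^\top)_{ik}=(Z_{ik}-Z_{ki})\Big(\frac1{s_k}+\frac1{s_i}\Big).$$
Thus $\|D\|_F\le\|D-D^\top\|_F$. Finally, $D-D^\top=(p'-p'^\top)+(p-p^\top)$ has Frobenius norm at most $2\sqrt r\beta$. ∎

*Proof of Lemma 5.5.* We first check that nondegeneracy is preserved almost surely. One layer update replaces $P$ by $(1-\gamma)P+\xi Z$, where $Z$ is determined before $\xi$ is drawn. The determinant in Definition 3.1 with parameter $c$ becomes a polynomial in $\xi$. Its value at $\xi=0$ is $(1-\gamma)^r$ times the old determinant with parameter $(1-\gamma)c$, so the polynomial is nonzero. Almost surely $\xi$ avoids the roots of all these polynomials.

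In particular, $QR^\top$ is invertible at the start of every iteration. Each $B_{j-1}R^\top$ therefore has rank $r$.

Write $\operatorname{vol}(A)=\det(AA^\top)^{1/2}$. Suppose $A_j^+$ has rank $r$, as $A_L^+=I$ does. Then $\widetilde N_j$ has rank $r$. In its compact SVD $F\Lambda V^\top$, the columns of $V$ span the row space of $A_j^+$. Since $O_j=VF^\top$,
$$A_{j-1}^+F=(A_j^+V)\big((1-\gamma)V^\top U_jF+\gamma\theta_jI\big).$$
The last factor has eigenvalues $(1-\gamma)\mu_i+\gamma\theta_j$, where the $\mu_i$ are determined before $\theta_j$ is drawn. Each has modulus below $\gamma^4$ with conditional probability at most $2\gamma^4/(\gamma^2/2)=4\gamma^2$. If none does, then
$$\operatorname{vol}(A_{j-1}^+)\ge|\det(A_{j-1}^+F)|\ge\gamma^{4r}\operatorname{vol}(A_j^+),$$
and the induction on $j$ continues. The total failure probability in Stage I is at most $4\gamma^2rLT_1\le4n^{-4}\le n^{-1}$.

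For $j=1$, the columns of $F$ span the range of $R^\top$. Hence
$$|\det(Q^+R^\top)|=|\det(Q^+F)|\,|\det(F^\top R^\top)|\ge\gamma^{4rL}(3\sigma/4)^r\ge2^r\nu_0 .\qquad∎$$

*Proof of Lemma 5.6.* Each $\Pi(S_j)$ is symmetric. By Lemma 5.3, every projector $\Pi(C_j)$ along the path is therefore within $\beta$ of its transpose, and any two with the same index $j$ are within $\beta$ of each other.

We use two standard identities:
$$N\,\Pi(UN)=\Pi(NU)\,N,\qquad d\phi(C)=\operatorname{tr}(\Pi(C)\,dC).$$
The first follows from the same identity for resolvents. For the second, differentiating $\Pi^2=\Pi$ shows that $d\Pi$ is off-diagonal with respect to $\Pi$. Since $C$ commutes with $\Pi$, we get $\operatorname{tr}(C\,d\Pi)=0$.

**Step 1: Relative stability of the tail gradient.** For $s\in[0,\gamma]$, let $U_j(s)=U_j+s(\theta_jO_j-U_j)$, and define
$$\Pi_s=\Pi(U_j(s)\widetilde N_j),\qquad\Pi_s'=\Pi(\widetilde N_jU_j(s)),\qquad M_j(s)=\widetilde N_j\Pi_s=\Pi_s'\widetilde N_j .$$
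Write $M_j=M_j(0)$ and $\nu=\max_j\|M_j\|_*$. Since $M_j(s)\Pi_0=\Pi_s'\widetilde N_j\Pi_0=\Pi'_sM_j$, we have the exact identity
$$M_j(s)-M_j=M_j(s)(\Pi_s-\Pi_0)+(\Pi_s'-\Pi_0')M_j .$$
Taking nuclear norms and rearranging gives
$$\|M_j(s)-M_j\|_*\le\frac{2\beta}{1-\beta}\|M_j\|_*\le3\beta\|M_j\|_*.\tag{A.3}$$

**Step 2: Progress of each layer.** Let $\phi^{(j)}=\operatorname{tr}(U_jM_j)$ be the value of $\phi$ just before layer $j$ moves, so that $\phi^{(L)}=\phi_t$. Let $\phi^{(0)}$ be its value after all layers have moved and before $R$ moves. Put
$$g_j=\|M_j\|_*-\phi^{(j)}\ge0,\qquad g=\sum_jg_j .$$
While layer $j$ moves, the derivative of $\phi$ is $\operatorname{tr}((\theta_jO_j-U_j)M_j(s))$. By (A.3), its absolute value is at most $3\nu$. By (A.3) and Lemma 5.4, it is at least
$$\operatorname{tr}((O_j-U_j)M_j)-(2\gamma+6\beta)\nu\ge g_j-12\sqrt r\beta\nu .$$
Integrating yields
$$\phi^{(0)}-\phi_t\ge\gamma(g-12L\sqrt r\beta\nu),\qquad|\phi^{(0)}-\phi^{(j)}|\le3L\gamma\nu.\tag{A.4}$$

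**Step 3: The total progress satisfies $g\ge\nu/(32L)$.** For $j\ge1$, let $E_j=U_jM_j$. This is the value of $C_j\Pi(C_j)$ just before layer $j$ moves. The value of $C_{j-1}\Pi(C_{j-1})$ just after that move is $M_j(\gamma)U_j^+$. Hence $E_{j-1}=M_j(\gamma)U_j^+$ for $j\ge2$, and we define $E_0$ by the same formula. By (A.3) and Lemma A.1,
$$\|E_{j-1}-U_j^\top E_jU_j\|_*\le(3\beta+2\gamma)\nu+\|(I-U_j^\top U_j)M_j\|_*\le5\beta\nu+2\sqrt{2g_j\nu}.$$
Multiply the matrix on the left side by $B_{j-1}^\top$ and $B_{j-1}$, and sum over $j$. Telescoping and Cauchy–Schwarz give
$$\|E_0-Q^\top E_LQ\|_*\le5L\beta\nu+\sqrt{8L\nu g}.$$

At the start of the iteration, $E_L=E_L\Pi(C_L)$ and $\Pi(C_L)Q=Q\Pi(C_0)$. Lemma 5.3 and (A.2) give
$$\|Q\Pi(C_0)\|\le\|C_0\Pi(C_0)\|/\sigma_r(R)\le\beta .$$
Thus $\|Q^\top E_LQ\|_*\le\beta\nu$, and
$$\phi^{(0)}=\operatorname{tr}E_0\le6L\beta\nu+\sqrt{8L\nu g}.$$
On the other hand, applying (A.4) to an index with $\|M_j\|_*=\nu$ gives $\phi^{(0)}\ge\nu-g-3L\gamma\nu$. Combining the two bounds,
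$$\nu\le g+\sqrt{8L\nu g}+9L\beta\nu .$$
If $g<\nu/(32L)$, the right side is at most $(\frac1{64}+\frac12+9L\beta)\nu<\nu$. This is impossible.

**Step 4: The change of residual.** Let $R(s)=R+s(R_{t+1}-R)$ and $K(s)=Q^+\Pi(R(s)^\top Q^+)$ for $s\in[0,1]$. The derivative of $\phi$ along this segment is $\langle R_{t+1}-R,K(s)\rangle$.

Since $R^\top K(0)=E_0$, we have $\|K(0)\|_*\le(1+3\beta)\nu/\sigma_r(R)$. The argument of Step 1, with $Q^+$ in place of $\widetilde N_j$, gives $\|K(s)\|_*\le(1+3\beta)\|K(0)\|_*\le2\nu/\sigma$. As $\|R_{t+1}-R\|\le2L\gamma\tau$,
$$|\phi_{t+1}-\phi^{(0)}|\le4L\gamma\tau\nu/\sigma\le8n^{-3}\gamma\nu .$$
Together with (A.4) and Step 3, this proves
$$\phi_{t+1}-\phi_t\ge\gamma\nu\Big(\frac1{32L}-12L\sqrt r\beta-8n^{-3}\Big)\ge\frac{\gamma\nu}{64L}.$$

**Step 5: Lower bounds on $\nu$.** First, $\nu\ge\|M_L\|_*\ge|\phi_t|$. Second, the rank of $\Pi(C_L)$ is constant along the path by continuity. So $Q^+R^\top$ has an eigenvalue $z$ inside the circle. All its eigenvalues have modulus at most $2$, and Lemma 5.5 gives $|z|\ge2\nu_0$. This nonzero $z$ is also an eigenvalue of $R^\top Q^+$, and hence of $E_0$. Therefore $2\nu_0\le\|E_0\|\le2\nu$. ∎

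*Proof of Lemma 5.7.* Consider the quiet period of Lemma 5.2. The rank of $\Pi(C_L)$ is constant throughout it. Suppose this rank is positive, and put
$$a=\frac{\gamma}{64L},\qquad h(x)=\int_0^x\frac{dy}{\max\{|y|,\nu_0\}}.$$
By Lemma 5.6, each iteration increases $h(\phi_t)$ by at least $a/(1+a)\ge a/2$. The total increase is at least $n^3/128$. But $|\phi_t|\le r$, and
$$h(r)-h(-r)=2+2\log(r/\nu_0)\le700n^2\log n<n^3/128 .$$
This is a contradiction, so $\Pi(C_L)=0$ at the first iteration $t_1$ of the period.

By Lemma 5.3, the projector $\Pi(S_L)$ then has norm below one and must vanish. Thus $S_L\succeq(\sigma/2)I$, and $\sigma_r(QR^\top)\ge\sigma/2-\alpha\ge\sigma/4$. Since $\|R\|\le2$, we get $\sigma_r(Q)\ge\sigma/8$. ∎

### A.3 Proof for Stage II

*Proof of Lemma 5.8.* For part 1, convexity gives $\Delta_t\le\|R\|_*-\langle R,Q\rangle$. By Lemma A.2 and the symmetry of $S$,
$$\|R^\top(I-QQ^\top)Q\|_*=\|C_0(I-Q^\top Q)\|_*\le(2L+2)\varepsilon\le3L\varepsilon .$$
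The matrix $Q$ has a right inverse of norm at most $1/s$. Hence
$$\|R\|_*\le\|R^\top QQ^\top\|_*+3L\varepsilon/s\le\|N_1\|_*+3L\varepsilon/s,$$
and $\Delta_t\le\mathcal G_t+3L\varepsilon/s$. The claim follows from $\mathcal G_t\le6n^2$, $\varepsilon\le n\sqrt{6\mathcal G_t}$ and $s\le1$.

For part 2, let $a=n^{-4}$ and suppose that a unit vector $u\in\mathbb R^r$ has $\|Q^\top u\|\le a^2$. Then $\|R^\top u\|\ge\sigma-\tau_ta^2\ge\sigma/2$. Set
$$v=\frac{R^\top u}{\|R^\top u\|},\qquad Q'=\sqrt{1-a^2}\,(I-uu^\top)Q+auv^\top .$$
The two terms of $Q'$ have orthogonal ranges, so $\|Q'\|\le1$. Also $\|Q'-Q-auv^\top\|\le2a^2$, and thus $\|Q'-Q\|_F^2\le4ra^2$. By (A.1),
$$\Delta_t\ge\frac{\ell(\tau_tQ)-\ell(\tau_tQ')}{\tau_t}\ge\frac{a\sigma}2-6n^2a^2-4n^2a^2\ge n^{-6}.$$
This proves the contrapositive. ∎

*Proof of Lemma 5.9.* Lemma 5.7 and part 1 of Lemma 5.8 give $\Delta_{t_1}\le8n^{-8}\le n^{-7}$.

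On the ball of radius $2n$, the loss is $3n^2$-Lipschitz in spectral norm. Since $\tau_t\le\tau_{t+1}\le(1+\gamma^2)\tau_t$, rescaling a minimizer shows that $\ell^*(\tau_t)-\ell^*(\tau_{t+1})\le3n^2\gamma^2\tau_t$. With Lemma 5.1, this gives
$$\Delta_{t+1}\le\Delta_t-\gamma\mathcal G_t+2n^5\gamma^2 .$$
If $\Delta_t\le n^{-7}$, then $\Delta_{t+1}\le2n^{-7}$. If $n^{-7}<\Delta_t\le2n^{-7}$, the two parts of Lemma 5.8 give $\mathcal G_t\ge n^{-22}\Delta_t^2\ge n^{-36}\ge2n^5\gamma$, so $\Delta_{t+1}\le\Delta_t$. The lemma follows by induction. ∎

*Proof of Theorem 4.1.* We have $n^{129}\ge T_1+7\gamma^{-2}\log n$. For $t\ge n^{129}$, the schedule therefore gives $\rho_t^L=n$ and $n\le\tau_t\le2n$. On the event of Lemma 5.5, Lemma 5.9 yields
$$\ell(P_t)\le\ell^*(\tau_t)+4n^{-6}\le\ell^*(n)+n^{-1}.\qquad∎$$

## B Proof of Theorem 4.2: Sign Descent

*Proof.* Let $J_\pm=\frac12\begin{pmatrix}1&\pm1\\\pm1&1\end{pmatrix}$. These are complementary orthogonal projectors. Initially $W_j=p_jJ_++q_jJ_-$, with $p_j=1/2$ and $q_j=1/4$. While the layers have this form, write $p=\prod_jp_j$ and $q=\prod_jq_j$ for the products at the start of an iteration. Call the iteration *regular* if $|1-p|>2^{1-L}$. The first iteration is regular.

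We claim that, as long as all earlier iterations were regular, the layers keep this form and satisfy
$$0<q_j\le\tfrac14,\qquad2q_j\le p_j\le1.1,\qquad|p_j-p_k|\le\tfrac1{20}\tag{B.1}$$
at the start of each iteration. Consider a regular iteration that starts with (B.1). When layer $j$ is reached, $H_j=h_+J_++h_-J_-$, where
$$h_+=(1-p)\prod_{i\ne j}p_i,\qquad h_-=(1-q)\prod_{i\ne j}q_i$$
and $p_i,q_i$ take their current values. If $p_i\ge2q_i>0$ for all $i$, regularity gives $|h_+|>|h_-|$. The entries of $H_j$ are $(h_+\pm h_-)/2$, so they all have the sign of $1-p$. The update is therefore
$$q_j\leftarrow(1-\gamma)q_j,\qquad p_j\leftarrow(1-\gamma)p_j+2\gamma\rho_t\xi_{t,j}\operatorname{sign}(1-p).$$
Recall that $2\gamma\rho_t\le1/20$. There are two cases.

- If $p<1$, then $p_j\le1.05$ before the update. The update preserves $2q_j\le p_j\le1.1$.
- If $p>1$, then $p_j\ge0.95$ before the update. It decreases, but stays above $1/2\ge2q_j$.

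In both cases the argument continues to the next layer. Over the whole iteration, $|p_j-p_k|$ becomes at most $(1-\gamma)/20+2\gamma^2\rho_t\le1/20$. This proves the claim. Under (B.1),
$$\ell(P_t)\ge\tfrac12(1-q)^2\ge\tfrac12(15/16)^2>0.4 .$$

It remains to bound the probability that a regular iteration is followed by an irregular one. Condition on everything before $\xi_{t,1}$ is drawn, and let $b$ be the updated value of $\prod_{j\ge2}p_j$. If $b<0.4$, the next product is below $0.44$, so the next iteration is regular. Otherwise that product is uniform on an interval of length $2\gamma^2\rho_tb\ge0.8\gamma^3$. It lies within $2^{1-L}$ of $1$ with probability at most $5\cdot2^{-L}\gamma^{-3}$. A union bound over $T$ iterations completes the proof. ∎
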